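# InfoNCE Consistency from a Single Swap: A Short Proof for Values, Gradients, and Low Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Zhang, Liu, and Shi (2026) show that unimodal and symmetric multimodal InfoNCE converge, in value and in gradient, to deterministic population energies. We give a short proof that uses no law of large numbers, concentration inequality, or variance estimate. Swapping the positive sample for one extra, suitably weighted negative makes a softmax average exactly unbiased, and moves it by only $O(1/N)$. This controls the gradient. Applied to the derivative in the inverse temperature, the same inequality controls the value. The resulting bounds hold for every batch size, are $O(1/N)$ uniformly in the parameters, and are sharp. We also shorten the passage to the low-temperature intrinsic energies, so that all four theorems of Cai et al. are proved here at full strength.

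## 1. Introduction

The InfoNCE loss (van den Oord et al., 2018) compares one positive sample with $N$ negatives, and much of its theory concerns the limit $N\to\infty$ (Wang & Isola, 2020). The main theorem of Cai et al. (2026), stated as their Theorem 3.1 for one modality and Theorem 4.1 for two, says that both the loss and its gradient converge to those of a population energy. Their Theorems 3.2 and 4.2 then identify this energy at low temperature. It is a free energy for one modality, and it acquires a negative symmetric KL term for two.

Their large-batch proof follows the random denominator to its limit, once for values and once for gradients. It removes the positive term from both expressions, applies Hoeffding's inequality and the law of large numbers, passes through a ratio by continuous mapping, and returns to expectations by uniform integrability. It must then recognize the limit as the gradient of the energy.

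The theorem, however, concerns only expectations, so the denominator need not be shown to concentrate. We cancel it instead, using the symmetry of $N+1$ independent samples. The symmetry identity is known from conditional importance sampling (see §5). We combine it with two observations. First, changing one entry moves a softmax average only slightly, for every realization of the batch. Second, the value statement is an integrated gradient statement, because the error at inverse temperature zero is known exactly.

**Contributions.** We give: (i) a proof of large-batch value and gradient consistency from one elementary lemma (Lemma A.1 and Appendix B.1); (ii) sharp finite-batch bounds, which that proof yields with no further work; (iii) a proof of low-temperature consistency that needs neither a covering argument nor the quadratic peak condition of Cai et al. No result of theirs is used. Their variational propositions and inheritance corollaries are not needed for the four theorems, and we do not revisit them.

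## 2. Problem Setup

We use the model of Cai et al., with notation that treats its three losses together.

**Data, encoders, and directions.** Let $\mathcal Z\subset\mathbb R^n$ be a compact Riemannian manifold. Its volume measure $\mu$ is finite and is positive on nonempty open sets. Let $f_\theta:\mathcal X\to\mathcal Z$ and $g_\phi:\mathcal Y\to\mathcal Z$ be measurable encoders with compact parameter sets $\Theta,\Phi$. Positive pairs are $(x,\tilde x)\sim r_{\rm um}$, with equal marginals, or $(x,y)\sim r_{\rm mm}$. A *direction* specifies an anchor $a$, a positive $c_0$, their encoders $u,v$, and a parameter $\omega$:

| Direction | $(a,c_0)$ | $(u,v)$ | $\omega$ |
|---|---|---|---|
| unimodal | $(x,\tilde x)$ | $(f_\theta,f_\theta)$ | $\theta$ |
| $x\to y$ | $(x,y)$ | $(f_\theta,g_\phi)$ | $(\theta,\phi)$ |
| $y\to x$ | $(y,x)$ | $(g_\phi,f_\theta)$ | $(\theta,\phi)$ |

Let $p$ be the law of $c_0$. The negatives $c_1,\dots,c_N$ are i.i.d. with law $p$ and are independent of $(a,c_0)$.

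**InfoNCE objectives.** Given a symmetric function $\mathrm{sim}$ on $\mathcal Z\times\mathcal Z$ and a temperature $\tau>0$, put $\kappa_\tau=e^{\mathrm{sim}/\tau}$ and $s(a,c)=\mathrm{sim}(u(a),v(c))/\tau$. The loss of a direction is

$$
\mathcal L_N=\mathbb E\Big[-s(a,c_0)+\log\sum_{j=0}^N e^{s(a,c_j)}\Big]. \tag{1}
$$

**Assumption 2.1 (Constant kernel volume).** For each $\tau>0$, the integral $V_\kappa(\tau)=\int\kappa_\tau(z,w)\,\mu(dw)$ does not depend on $z$.

**Assumption 2.2 (Regularity).** The function $\mathrm{sim}$ is $C^1$ near $\mathcal Z\times\mathcal Z$. The encoders in use are $C^1$ in their parameters, with Jacobians bounded uniformly over parameters and inputs.

Write $\nabla$ for the total gradient in $\omega$, through both encoders. At fixed $\tau$, compactness and the chain rule show that $s$ and $\nabla s$ are uniformly bounded. Dominated convergence therefore permits every differentiation under an integral below. (At a boundary parameter, derivatives are one-sided, or Assumption 2.2 is read on a neighborhood.)

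**Population energies.** Let $q_1,q_2$ be the laws of $u(a),v(c_0)$. The alignment potential and the smoothed densities are

$$
U(z)=-\mathbb E\big[\mathrm{sim}(u(a),v(c_0))\mid u(a)=z\big],
\qquad
\tilde\rho_i(z)=\frac1{V_\kappa(\tau)}\int\kappa_\tau(z,w)\,q_i(dw).
$$

**Definition 2.1 (Parametric and intrinsic energies).** For a direction, and for a $\mu$-density $\rho$, set

$$
\mathcal J_\tau=\frac1\tau\int U\,dq_1+\int\log\tilde\rho_2\,dq_1,
\qquad
\mathcal F_{\tau,U}(\rho)=\frac1\tau\int U\rho\,d\mu+\int\rho\log\rho\,d\mu .
$$

By the tower property,

$$
\mathcal J_\tau+\log V_\kappa(\tau)=\mathbb E\Big[-s(a,c_0)+\log\int e^{s(a,c)}\,p(dc)\Big]. \tag{2}
$$

## 3. Unimodal and Directional InfoNCE: One Swap for Value and Gradient

The results of this section hold for each of the three directions. In the unimodal direction they contain the theorems of Cai et al. with the same numbers. The proofs are in Appendices A and B.

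### 3.1 Large-Batch Consistency

At a given parameter $\omega$, define the oscillations

$$
\Delta=\sup_{a,c,c'}|s(a,c)-s(a,c')|,
\qquad
G=\sup_{a,c,c'}\|\nabla s(a,c)-\nabla s(a,c')\| .
$$

At fixed $\tau$, both are bounded uniformly in $\omega$.

**Theorem 3.1 (Large-batch consistency).** *Under Assumptions 2.1 and 2.2, for every direction, $\tau>0$, $\omega$, and $N\ge1$,*

$$
\big|\mathcal L_N-\mathcal J_\tau-\log(NV_\kappa(\tau))\big|\le\log\Big(1+\frac{e^\Delta}{N}\Big),
\qquad
\|\nabla\mathcal L_N-\nabla\mathcal J_\tau\|\le\frac{G\,e^\Delta}{N+e^\Delta}. \tag{3}
$$

*In particular, at fixed $\tau$ both errors tend to zero as $N\to\infty$, uniformly in $\omega$.*

Neither bound can be improved as a function of $N,\Delta,G$ (Remark B.1).

### 3.2 Low-Temperature Consistency

**Assumption 3.1 (Strict diagonal maximum).** We have $\mathrm{sim}(z,w)<\mathrm{sim}(z,z)$ whenever $w\ne z$.

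This is one clause of the sharp-peak assumption of Cai et al. We do not need the other clause, a two-sided quadratic estimate near the diagonal.

**Theorem 3.2 (Low-temperature consistency).** *Under Assumptions 2.1, 2.2, and 3.1, fix a direction and a parameter. Suppose $q_1,q_2$ have continuous $\mu$-densities $\rho_i\ge\underline\rho_i>0$, and put $\varepsilon_i(\tau)=\|\tilde\rho_i-\rho_i\|_\infty$. Then $\varepsilon_i(\tau)\to0$ as $\tau\to0^+$, and for all sufficiently small $\tau$,*

$$
\big|\mathcal J_\tau-\mathcal F_{\tau,U}(\rho_1)+D_{\rm KL}(\rho_1\|\rho_2)\big|\le\frac{2\varepsilon_2(\tau)}{\underline\rho_2}. \tag{4}
$$

*In the unimodal direction $\rho_1=\rho_2$, so the KL term is zero.*

> **Takeaway 1 (One estimate suffices).** The derivative of the finite-batch error, whether in an encoder parameter or in the inverse temperature, is the bias of a softmax average. One bound on this bias gives both gradient and value consistency.

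## 4. Symmetric Multimodal InfoNCE: Averaging Two Directions

Let $\mathcal L_{{\rm Sym},N}$ and $\mathcal J^{\rm Sym}_\tau$ be the averages of $\mathcal L_N$ and $\mathcal J_\tau$ over the directions $x\to y$ and $y\to x$. The proofs for this section are in Appendix C.

**Theorem 4.1 (Multimodal large-batch consistency).** *Under Assumptions 2.1 and 2.2, the bounds (3) hold for $\mathcal L_{{\rm Sym},N}$ and $\mathcal J^{\rm Sym}_\tau$, with the joint gradient in $(\theta,\phi)$ and with $\Delta,G$ maximized over the two directions. At fixed $\tau$, both errors tend to zero uniformly on $\Theta\times\Phi$.*

When the laws of $f_\theta(x)$ and $g_\phi(y)$ have densities $\rho_\theta,\rho_\phi$, write $\varepsilon_\theta,\varepsilon_\phi$ for their smoothing errors. With $U_{\theta\to\phi},U_{\phi\to\theta}$ the potentials of the two directions, the intrinsic multimodal energy is

$$
\mathcal F^{\rm Sym}_\tau=\tfrac12\big[\mathcal F_{\tau,U_{\theta\to\phi}}(\rho_\theta)+\mathcal F_{\tau,U_{\phi\to\theta}}(\rho_\phi)\big]
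-\tfrac12\big[D_{\rm KL}(\rho_\theta\|\rho_\phi)+D_{\rm KL}(\rho_\phi\|\rho_\theta)\big].
$$

**Theorem 4.2 (Multimodal low-temperature consistency).** *Under Assumptions 2.1, 2.2, and 3.1, fix $(\theta,\phi)$ with continuous densities $\rho_\theta\ge\underline\rho_\theta>0$ and $\rho_\phi\ge\underline\rho_\phi>0$. For all sufficiently small $\tau$,*

$$
\big|\mathcal J^{\rm Sym}_\tau-\mathcal F^{\rm Sym}_\tau\big|\le\frac{\varepsilon_\theta(\tau)+\varepsilon_\phi(\tau)}{\min\{\underline\rho_\theta,\underline\rho_\phi\}},
$$

*and the right side tends to zero as $\tau\to0^+$.*

## 5. Related Work

**Large-batch limits of contrastive losses.** Wang and Isola (2020, Theorem 1) prove value convergence on the sphere at rate $O(N^{-1/2})$. The energies and the four consistency statements considered here are those of Cai et al. (2026). For cosine similarity, Whiteley (2026, Proposition 1) places the signed value error between $-(e^{2/\tau}-1)^2/(8N)$ and $\log(1+e^{2/\tau}/N)$. The $O(1/N)$ value rate and the upper half of our value bound are therefore already known. Our argument gives the same logarithmic bound on the other side, and treats the gradient in the same step.

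**Conditional importance sampling.** Identity (5) below is the known unbiasedness of conditional importance sampling, a special case of particle MCMC (Andrieu et al., 2010); see Cardoso et al. (2022, Theorem 2). Olmin et al. (2024, §3) apply it to gradients of ranking noise-contrastive estimation when the positive is drawn from the model itself. Bias bounds of order $1/N$ for self-normalized averages are also known (Agapiou et al., 2017, Theorem 2.1). The closest result to Lemma A.1 is Theorem 3(i) of Cardoso et al., which allows one arbitrary entry. Its proof uses a general bias estimate for random ratios, second moments of the numerator and denominator, and a correction for the fixed entry. We replace these three steps by one deterministic convexity observation.

**Integration over temperature and kernel smoothing.** Recovering a log-partition function from its temperature derivative is thermodynamic integration (see Gelman & Meng, 1998; Masrani et al., 2019). Here we apply it to the finite-batch error. Lemma A.2 is a classical approximate-identity argument, shortened by evaluating the kernel volume at one well-chosen point. The concluding Lipschitz estimate in Appendix B.2 is the one used by Cai et al.

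## 6. Conclusion

Large-batch consistency of InfoNCE follows from symmetry, convexity, and a one-variable integral. The argument works at each finite $N$, keeps the positive sample in the denominator, and does not distinguish one modality from two. The low-temperature statements need only that a continuous similarity is strictly maximized on the diagonal, together with the original volume and density hypotheses.

## A. Lemmas

### A.1 Swapping One Entry of a Softmax Average

**Lemma A.1 (Swap).** *Let $c_0$ be fixed and let $c_1,\dots,c_N$ be i.i.d. with law $p$. Let $k$ be positive and $h$ vector-valued, both measurable, with $k(c)\le Kk(c')$ and $\|h(c)-h(c')\|\le B$ for all $c,c'$. Then*

$$
\left\|\,\mathbb E\,\frac{\sum_{j=0}^Nk(c_j)h(c_j)}{\sum_{j=0}^Nk(c_j)}-\frac{\int kh\,dp}{\int k\,dp}\right\|\le\frac{BK}{N+K}.
$$

> **Proof intuition.** Replace $c_0$ by a fresh sample, and weight the outcome by that sample's value of $k$. The bias disappears, and only one entry has changed.

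*Proof.* Rescale $k$ so that $\int k\,dp=1$, and put

$$
A(c)=\frac{k(c)h(c)+\sum_{j=1}^Nk(c_j)h(c_j)}{k(c)+\sum_{j=1}^Nk(c_j)} .
$$

**Step 1: The swap removes the bias.** Draw $c_{N+1}\sim p$ independently. The average $A(c_{N+1})$ is symmetric in the i.i.d. variables $c_1,\dots,c_{N+1}$, so

$$
\mathbb E\big[k(c_{N+1})A(c_{N+1})\big]
=\mathbb E\Big[\frac{\sum_{j=1}^{N+1}k(c_j)}{N+1}\,A(c_{N+1})\Big]
=\mathbb E\,\frac{\sum_{j=1}^{N+1}k(c_j)h(c_j)}{N+1}
=\int kh\,dp. \tag{5}
$$

Since $k(c_{N+1})$ has mean one and is independent of $A(c_0)$,

$$
\mathbb E A(c_0)-\int kh\,dp=\mathbb E\big[k(c_{N+1})\big(A(c_0)-A(c_{N+1})\big)\big]. \tag{6}
$$

**Step 2: The swap is small.** Let $C$ be the convex hull of the range of $h$, which has diameter at most $B$. Let $M\in C$ be the $k$-weighted mean of $h(c_1),\dots,h(c_N)$. For any $c$, the point $A(c)$ is a convex combination of $M$ and $h(c)$, with weight at most $\delta=K/(N+K)$ on $h(c)$. Hence every $A(c)$ lies in $(1-\delta)M+\delta C$, a set of diameter at most $\delta B$. The right side of (6) therefore has norm at most $\delta B$. ∎

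### A.2 Uniform Convergence of the Smoothing

**Lemma A.2 (Smoothing).** *Let $\mathrm{sim}$ be continuous and satisfy Assumptions 2.1 and 3.1. For a continuous density $\rho$, the function $\tilde\rho(z)=V_\kappa(\tau)^{-1}\int\kappa_\tau(z,w)\rho(w)\,\mu(dw)$ converges uniformly to $\rho$ as $\tau\to0^+$.*

*Proof.* Fix $\eta>0$ and let $E=\{(z,w):|\rho(z)-\rho(w)|\ge\eta\}$. Recall that $\kappa_\tau(z,\cdot)/V_\kappa(\tau)$ is a probability density. If $E$ is empty, then $\|\tilde\rho-\rho\|_\infty\le\eta$. Otherwise $\mathrm{sim}$ attains its maximum $b$ over the compact set $E$ at some $(z_0,w_0)$. Splitting the integral according to whether $(z,w)\in E$ gives

$$
\|\tilde\rho-\rho\|_\infty\le\eta+\|\rho\|_\infty\,\mu(\mathcal Z)\,\frac{e^{b/\tau}}{V_\kappa(\tau)} .
$$

Evaluate $V_\kappa(\tau)$ at $z_0$ and use $e^r\ge r_+$:

$$
\frac{V_\kappa(\tau)}{e^{b/\tau}}\ge\frac1\tau\int\big(\mathrm{sim}(z_0,w)-b\big)_+\,\mu(dw).
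$$

Since $w_0\neq z_0$, we have $\mathrm{sim}(z_0,z_0)>b$. The integrand is thus positive near $z_0$, and the right side tends to infinity. Hence $\limsup_{\tau\to0^+}\|\tilde\rho-\rho\|_\infty\le\eta$ for every $\eta>0$. ∎

## B. Proofs of Unimodal and Directional Statements

### B.1 Proof of Theorem 3.1

> **Proof intuition.** Multiply all scores by $t\in[0,1]$. Lemma A.1 bounds every first derivative of the error, and the error at $t=0$ is explicit.

*Proof.* Define

$$
D(t)=\mathbb E\Big[\log\Big(\frac1N\sum_{j=0}^Ne^{ts(a,c_j)}\Big)-\log\int e^{ts(a,c)}\,p(dc)\Big].
$$

Then $D(0)=\log(1+1/N)$, and (1) and (2) give $D(1)=\mathcal L_N-\mathcal J_\tau-\log(NV_\kappa(\tau))$.

Let $\partial$ denote either $\nabla$ or $d/dt$. With $k=e^{ts(a,\cdot)}$ and $h=\partial(ts(a,\cdot))$,

$$
\partial D(t)=\mathbb E\left[\frac{\sum_{j=0}^Nk(c_j)h(c_j)}{\sum_{j=0}^Nk(c_j)}-\frac{\int kh\,dp}{\int k\,dp}\right].
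$$

Condition on $(a,c_0)$ and apply Lemma A.1 with $K=e^{t\Delta}$. We may take $B=G$ for $\nabla$ at $t=1$, and $B=\Delta$ for $d/dt$. Thus

$$
\|\nabla D(1)\|\le\frac{Ge^\Delta}{N+e^\Delta},
\qquad
|D(1)|\le\log\frac{N+1}{N}+\int_0^1\frac{\Delta e^{t\Delta}}{N+e^{t\Delta}}\,dt=\log\frac{N+e^\Delta}{N}.
$$

Since $V_\kappa(\tau)$ does not depend on $\omega$, these are the bounds (3). ∎

**Remark B.1 (Sharpness).** Take cosine similarity on $\mathbb S^m$, $m\ge2$, and an orthonormal basis $\mathbf e_0,\dots,\mathbf e_m$. Let $x=\tilde x$ be uniform on $\{1,\dots,m\}$, and let $f_\theta(i)=\mathbf e_0\cos\theta+\mathbf e_i\sin\theta$. Then $\Delta=\sin^2\theta/\tau$ and $G=|d\Delta/d\theta|$. If $R\sim\mathrm{Bin}(N,1/m)$ counts the negatives equal to $x$, then

$$
D(1)=\mathbb E\log\frac{(1+R)e^\Delta+N-R}{N}-\log\Big(1+\frac{e^\Delta-1}{m}\Big).
$$

As $m\to\infty$ with $N$ fixed, this expression and its $\theta$-derivative converge to $\log(1+e^\Delta/N)$ and its $\theta$-derivative. Both bounds in (3) are attained in the limit.

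### B.2 Proof of Theorem 3.2

*Proof.* Lemma A.2 gives $\varepsilon_i(\tau)\to0$. All terms in (4) are finite, because $U$ is bounded and the densities are bounded above and away from zero. By Definition 2.1,

$$
\mathcal J_\tau-\mathcal F_{\tau,U}(\rho_1)+D_{\rm KL}(\rho_1\|\rho_2)=\int\rho_1\,(\log\tilde\rho_2-\log\rho_2)\,d\mu .
$$

Once $\varepsilon_2(\tau)\le\underline\rho_2/2$, both $\rho_2$ and $\tilde\rho_2$ take values in $[\underline\rho_2/2,\infty)$. The logarithm is $(2/\underline\rho_2)$-Lipschitz there, which gives (4). ∎

## C. Proofs of Multimodal Statements

*Proof of Theorem 4.1.* Average (3) over the two cross-modal directions and apply the triangle inequality. The right sides of (3) are nondecreasing in $\Delta$ and $G$. ∎

*Proof of Theorem 4.2.* The energy $\mathcal F^{\rm Sym}_\tau$ is the average of $\mathcal F_{\tau,U}(\rho_1)-D_{\rm KL}(\rho_1\|\rho_2)$ over the same two directions. Averaging (4) gives, for all sufficiently small $\tau$,

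$$
\big|\mathcal J^{\rm Sym}_\tau-\mathcal F^{\rm Sym}_\tau\big|\le\frac{\varepsilon_\phi(\tau)}{\underline\rho_\phi}+\frac{\varepsilon_\theta(\tau)}{\underline\rho_\theta}.
$$

This is at most the stated bound, and both smoothing errors tend to zero by Theorem 3.2. ∎
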